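\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\newcommand{\mb}[1]{\boldsymbol{#1}}
\newcommand{\hh}{\widehat{\mb h}}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\V}{\mathcal V}
\newcommand{\R}{\mathcal R}
\newcommand{\Id}{\mathcal I}
\newcommand{\T}{\mathsf T}
\newcommand{\J}{\mathsf J}
\newcommand{\Q}{\mathsf Q}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tp}{\mathrm T}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\mn}[2]{\lVert #1\rVert_{[#2]}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Optimal Number of Masks for Lifted Blind Deconvolution\\
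in Random Mask Imaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of an image of dimension $L$ and an unknown bandpass
blur from subsampled, blurred copies of the image, each modulated by a random
sign mask. Bahmani and Romberg showed that nuclear norm minimization solves
this problem with on the order of
$\mu\log^2L\,\log\frac{Le}{\mu}\,\log\log(N+1)$ masks, where $\mu$ is the
coherence of the blur and $N$ is the number of sensors.

We prove that $K\ge C(\mu+\log L)$ masks suffice for the same program, under
the same assumptions, with failure probability at most $e^{-cK}$. The recovery
is also stable under noise. No logarithm multiplies the coherence. In
particular, if the blur is flat on its band and the subsampling factor is at
least $\log L$, then $O(L)$ scalar measurements are enough.

We also prove matching lower bounds. For \emph{every} blur and every
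$\delta\le1/L$, the number of masks that the program needs in order to recover
an arbitrary fixed image with probability $1-\delta$ is $\mu+\log(1/\delta)$,
up to absolute constants. The upper bound comes from a dual certificate whose
construction reuses all of the masks at every step.
\end{abstract}

\noindent\textbf{Key words.} blind deconvolution, coded masks, nuclear norm
minimization, sample complexity, dual certificate, Rademacher chaos

\section{Introduction}

An image cannot be separated from an unknown blur using a single blurred
observation unless strong priors are available. Coded imaging systems replace
such priors by diversity: the scene is multiplied by several known masks, and
each masked copy passes through the same optics. Every mask costs one exposure,
so the number of masks is the main measure of the efficiency of the system.

Bahmani and Romberg \cite{BR} analyzed a system of this kind in which an image
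of dimension $L$ is observed by only $N\le L$ sensors. They lifted the image
and the spectrum of a bandpass blur to a rank-one matrix. Their main theorem
\cite[Theorem 2]{BR} states that nuclear norm minimization recovers this matrix
with probability $1-O(NL^{-\beta})$ if the number of Rademacher masks obeys
\begin{equation}\label{eq:old}
K\ \ge\ C_\beta\,\mu\log^2L\,\log\frac{Le}{\mu}\,\log\log(N+1),
\end{equation}
where $\mu\in[L/N,L]$ is the coherence of the blur. A count of equations gives
the necessary condition $K\ge L/N$. This leaves open which of the logarithms
are needed, and whether $\mu$ or $L/N$ governs the behavior of the program.

\subsection{Contributions}

We answer both questions. Our main result, Theorem \ref{thm:main}, shows that
\begin{equation}\label{eq:new}
K\ \gtrsim\ \mu+\log\frac L\delta
\end{equation}
masks suffice for exact and stable recovery with probability $1-\delta$. The
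coherence and the logarithm are added rather than multiplied.

Neither term can be reduced. For every image and every blur, the program
succeeds with probability at most $K/\mu$ (Theorem \ref{thm:converse}). For
every blur there is an image on which it fails with probability at least
$4^{-K}$, and for some blurs about $\log_2L$ masks are needed even for a
constant probability of success (Proposition \ref{prop:ambiguous}). We also
show that order $L/s+\log L$ masks make the problem identifiable when the blur
has $s$ active frequencies (Theorem \ref{thm:ident}). The gap between $\mu$ and
$L/s$ is therefore a cost of the convex relaxation.

The proof in \cite{BR} uses the golfing scheme of Gross \cite{Gross}, which
spends a fresh batch of at least $\mu$ masks on each of a growing number of
steps. To reach \eqref{eq:new} we use all masks in every step. The residual
then depends on the masks, and we handle this dependence as follows. We regard
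the residual as a polynomial in the mask entries, and we delete from the update
of the image component every term in which a mask entry meets itself. The
remaining terms can be decoupled, so their moments behave almost as if the
masks were fresh (Lemma \ref{lem:decouple}). A deterministic argument, which
tracks all discrete derivatives of the residual at once, shows that the
modified iteration still contracts (Lemma \ref{lem:decay}).

\subsection{Related work}

The convex approach to blind deconvolution is due to Ahmed, Recht, and Romberg
\cite{ARR}. Tang and Recht \cite{TR} treated random masks without subsampling;
as discussed in \cite{BR}, their bound has about the same order as
\eqref{eq:old}. The closest later work is that of Li and Xia \cite{LX}. For
$N=L$ they allow general bounded masks and noise, with a number of masks that
is still of the order \eqref{eq:old}, and they leave its improvement open.
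Their $O(\log L)$ guarantee concerns a different method and requires a sparse,
well-separated image. Ling and Strohmer \cite{LS} solve a linear system for the
image and the reciprocal of a nonvanishing spectrum, using order $\log^2L$
masks when $N=L$. Ahmed \cite{Ahmed} analyzes gradient descent under
incoherence assumptions on the image, with polylogarithmic oversampling. Even
for a \emph{known} blur, the guarantee of \cite{BR2} asks for order
$(L/N)\log L$ masks.

For phase retrieval from coded diffraction patterns, the number of masks was
reduced from order $\log^4L$ \cite{CLS} to $\log^2L$ \cite{GKK}, and recently
to the optimal $\log L$ by Huang and Li \cite{HL}. These proofs refine the
golfing scheme but retain its independent batches, and the model has no
counterpart of $\mu$. The lower bounds in \cite{GKK,HL} exploit degenerate
realizations of discrete masks, as does our Proposition \ref{prop:ambiguous}.
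In matrix completion, certificates that reuse the samples have been analyzed by
moment expansions \cite{CT} and by leave-one-out arguments \cite{DC}, and
optimal rates were obtained recently \cite{Hariri,Yan}. Those results concern
randomly sampled entries, whereas here the $N$ measurements of an exposure
share one mask.

Several of our tools are borrowed. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti,
and Wang \cite{BKNPW} bound Gaussian random matrices by splitting them into
creation and annihilation operators on polynomials of low degree. Our Lemma
\ref{lem:creation} is a Rademacher version of their basic estimate, and Lemma
\ref{lem:isometry} is an instance of that method. The creation operator is the
discrete Skorokhod integral; see \cite{Privault}. Deleting self-interactions is
similar in spirit to the Onsager correction in message passing \cite{DMM}.
Lemma \ref{lem:decouple} combines decoupling by random selectors \cite{BT} with
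a polynomial inequality along the noise semigroup, a device used, for example,
in \cite{EI}. The new elements are the iteration \eqref{eq:iteration} and its
analysis.

\subsection{Notation}

Bold letters denote matrices and vectors, and $\mb e_i$ is a standard basis
vector. We write $\mb X^\tp$, $\overline{\mb X}$, and $\mb X^*$ for the
transpose, conjugate, and adjoint, $\odot$ for the entrywise product, and
$\mb D_{\mb x}$ for the diagonal matrix with diagonal $\mb x$. Inner products
are conjugate-linear in the first argument, and spaces of matrices carry the
Frobenius inner product. The Frobenius and nuclear norms are $\nm\cdot_F$ and
$\nm\cdot_*$. An unmarked norm is the operator norm of a matrix or linear map,
or the norm of an element of an abstract Hilbert space. Rows of a matrix are
treated as column vectors. The letters $C,c$ and the symbols
$\lesssim,\gtrsim,\asymp$ involve only positive absolute constants.

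\section{Problem setup}\label{sec:setup}

We use the model of \cite{BR}. The image is $\mb x\in\CC^L$, and the masks are
the columns of $\mb\Phi\in\{\pm1\}^{L\times K}$, whose entries $\phi_{ik}$ are
independent uniform signs. Let $\mb F_N$ consist of the first $N$ rows of the
unitary DFT matrix, so that row $l$ has frequency $l-1$. The blur is
$\mb h=L^{-1/2}\mb F_N^*\hh$ with $\hh\in\CC^N$, and the sensors record
\[
\mb M=\mb G\mb F_N^*\mb D_{\hh}\mb F_N\mb D_{\mb x}\mb\Phi ,
\]
where $\mb G$ selects $N$ uniformly spaced samples. The vectors $\hh$ and
$\mb x$ are fixed and normalized so that $\nm\hh_2=\nm{\mb x}_2=1$. The target
matrix and the coherence are
\[
\mb X_0:=\hh\mb x^\tp,\qquad \mu:=L\nm\hh_\infty^2\ \ge\ L/N\ \ge\ 1 .
\]
The matrix $\mb G\mb F_N^*$ is a multiple of a Vandermonde matrix with distinct
nodes, hence invertible. With $\mb U:=\sqrt L\,\mb F_N$, the data are thus
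equivalent to
\[
\widetilde{\mb M}:=\sqrt{L/K}\,(\mb G\mb F_N^*)^{-1}\mb M=\A(\mb X_0),
\qquad
\A(\mb X):=\frac1{\sqrt K}(\mb U\odot\mb X)\mb\Phi .
\]
The program under study is
\begin{equation}\label{eq:nuc}
\min_{\mb X\in\CC^{N\times L}}\ \nm{\mb X}_*
\quad\text{subject to}\quad\A(\mb X)=\widetilde{\mb M}.
\end{equation}

The operator $\A$ acts on each row separately. If $\mb D_l$ is the diagonal
unitary matrix formed by row $l$ of $\mb U$, then $\A$ multiplies row $l$ of
its argument by
\[
\mb S_l:=K^{-1/2}\mb\Phi^\tp\mb D_l\in\CC^{K\times L}.
\]
Theorems \ref{thm:ident}--\ref{thm:converse} use only the properties
$|U_{li}|=1$ and $\mb U\mb U^*=L\mb I$. They therefore hold also when $\A$ is
built from any $N$ rows of a one- or two-dimensional DFT.

\section{Main results}

\subsection{Identifiability with a limited number of masks}\label{ssec:ident}

We begin with two obstructions that do not depend on the recovery method. Call
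the data \emph{ambiguous} if some $\mb X\ne\mb X_0$ of rank at most one
satisfies $\nm{\mb X}_*\le1$ and $\A(\mb X)=\widetilde{\mb M}$. In that case
$\mb X_0$ is not the only solution of rank at most one, and it is not the
unique minimizer of \eqref{eq:nuc}.

\begin{prop}\label{prop:ambiguous}
\emph{(i)} Let $L\ge3$. For every $\hh$ there is a real image $\mb x$ for which
the data are ambiguous with probability at least $4^{-K}$.

\emph{(ii)} Let $L$ be even and let $\hh$ be supported on even frequencies. If
$x_i\ne\pm x_{i+L/2}$ for all $i\le L/2$, then the data are ambiguous with
probability at least $1-\exp(-L2^{-K})$.
\end{prop}

If $\hh$ has $s$ nonzero entries, then $K\ge L/s$ is necessary even when the
blur is known. The next theorem shows that these requirements together are also
sufficient, up to constants. The linear system in its statement is the one
proposed in \cite{LS}.

\begin{thm}\label{thm:ident}
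Fix $\mb x$ and a set $\Omega\subseteq\{1,\dots,N\}$ of size $s\ge1$. If
$K\ge C(L/s+\log L)$, then with probability at least $1-e^{-cK}$ the following
holds for all $\hh$ with support $\Omega$. The matrix $\mb X_0$ is the only
solution of $\A(\mb X)=\widetilde{\mb M}$ of rank at most one. Moreover, if
$\widetilde{\mb m}_l$ denotes row $l$ of $\widetilde{\mb M}$, then the
solutions $(\mb g,\mb z)\in\CC^\Omega\times\CC^L$ of
\begin{equation}\label{eq:linear}
g_l\widetilde{\mb m}_l=\mb S_l\mb z\qquad(l\in\Omega)
\end{equation}
are exactly the multiples of $\bigl((1/\widehat h_l)_{l\in\Omega},\mb x\bigr)$.
\end{thm}

\subsection{The number of masks for nuclear norm minimization}\label{ssec:nuc}

The following is our main result.

\begin{thm}\label{thm:main}
Fix $\hh$ and $\mb x$, and suppose that
\[
K\ \ge\ C(\mu+\log L).
\]
Then, with probability at least $1-e^{-cK}$, the matrix $\mb X_0$ is the unique
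minimizer of \eqref{eq:nuc}. On the same event, every $\mb X$ with
$\nm{\mb X}_*\le1$ satisfies
\begin{equation}\label{eq:stable}
\nm{\mb X-\mb X_0}_F\lesssim
\min\Bigl\{\bigl(1+\sqrt{L/K}\bigr)\xi,\ \sqrt\xi\Bigr\},
\qquad \xi:=\nm{\A(\mb X-\mb X_0)}_F .
\end{equation}
\end{thm}

The dependence on the coherence is necessary in every instance.

\begin{thm}\label{thm:converse}
For every $\hh$, $\mb x$, and $K$, the probability that $\mb X_0$ is a
minimizer of \eqref{eq:nuc} is at most $K/\mu$.
\end{thm}

Let $K_\star(\hh,\delta)$ be the least $K$ such that, for each fixed image,
$\mb X_0$ is the unique minimizer of \eqref{eq:nuc} with probability at least
$1-\delta$.

\begin{cor}\label{cor:threshold}
Let $L\ge3$. For every $\hh$ and every $0<\delta\le1/L$,
\[
K_\star(\hh,\delta)\asymp\mu+\log(1/\delta).
\]
If $L$ is even, $2L/N\le\mu\le L$, and $0<\delta\le1/2$, then the maximum of
$K_\star(\hh,\delta)$ over blurs of coherence $\mu$ is
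$\asymp\mu+\log(L/\delta)$.
\end{cor}

\begin{proof}
Theorem \ref{thm:main} gives $K_\star\lesssim\mu+\log(L/\delta)$, and Theorem
\ref{thm:converse} gives $K_\star\ge\mu/2$. Proposition
\ref{prop:ambiguous}(i) gives $K_\star\ge\log_4(1/\delta)$. This proves the
first claim, since $\log(L/\delta)\le2\log(1/\delta)$ when $\delta\le1/L$.
For the second claim, every coherence in $[2L/N,L]$ is attained by a blur
supported on even frequencies. For such a blur, Proposition
\ref{prop:ambiguous}(ii) forces $L2^{-K_\star}\le-\log(1-\delta)\le2\delta$.
\end{proof}

\begin{rem}
For $\delta=L^{-\beta}$ with $\beta\ge1$, the correct replacement for
\eqref{eq:old} is $K\asymp\mu+\beta\log L$. If the blur is flat on its band,
in the sense that $\mu\lesssim L/N$, then a total of $KN\asymp L+N\log L$
scalar measurements suffices. When $L/N\ge\log L$, this is within a constant
factor of the number of unknowns.
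\end{rem}

\begin{rem}
Suppose that $\widetilde{\mb M}$ contains an arbitrary error of Frobenius norm
at most $\nu$, and that the constraint in \eqref{eq:nuc} is relaxed to
$\nm{\A(\mb X)-\widetilde{\mb M}}_F\le\nu$. Then every minimizer obeys
\eqref{eq:stable} with $\xi\le2\nu$. For $N=L$ and under \eqref{eq:old}, Li and
Xia \cite{LX} obtain the amplification factor $\sqrt L$ for a closely related
program. The square-root bound is of the type found by Kostin, Krahmer, and
St\"oger \cite{KKS} for the model of \cite{ARR}.
\end{rem}

\section{Conclusions}

For polynomially small failure probability, we have determined up to absolute
constants the number of masks that nuclear norm minimization needs for each
bandpass blur. The constants in our proof are very large, and we have not tried
to optimize them. Like the theorem of \cite{BR}, Theorem \ref{thm:main}
concerns a fixed image, a fixed blur, and Rademacher masks. It would be
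interesting to find the exact phase transition, and to treat other mask
distributions and other subspace models for the blur.

\appendix

\section{Proofs of the results in Section \ref{ssec:ident}}

\begin{proof}[Proof of Proposition \ref{prop:ambiguous}]
(i) Pick $l$ with $\widehat h_l\ne0$. The condition
$\sum_{i=1}^3U_{li}x_i=0$ amounts to two real linear equations, so it is
satisfied by some real unit vector $\mb x$ supported on $\{1,2,3\}$. With
probability $4^{-K}$ the first three rows of $\mb\Phi$ coincide. Then
$\mb S_l\mb x=\mb0$, and $\mb X=(\hh-\widehat h_l\mb e_l)\mb x^\tp$ shows that
the data are ambiguous.

(ii) We have $U_{l,i+L/2}=U_{li}$ whenever $\widehat h_l\ne0$. Suppose that row
$i+L/2$ of $\mb\Phi$ equals $\sigma$ times row $i$, with $\sigma=\pm1$. Then
$\mb z=(\mb e_i-\sigma\mb e_{i+L/2})/\sqrt2$ satisfies
$\A(\hh\mb z^\tp)=\mb0$ and $\ip{\mb z}{\mb x}\ne0$. Thus
$\mb X=\hh(\mb x-\ip{\mb z}{\mb x}\mb z)^\tp$ shows that the data are
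ambiguous. The probability that no such pair of rows exists is
$(1-2^{1-K})^{L/2}\le\exp(-L2^{-K})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ident}]
Let $\mb w=s^{-1/2}\sum_{l\in\Omega}\mb e_l$, which has coherence $L/s$. We
apply \eqref{eq:etatail} below with $\mb w$ in place of $\hh$. With probability
at least $1-e^{-cK}$, the operator $\A$ is injective on the space of matrices
$\mb w\mb v^\tp+\mb u\mb x^\tp$. This event does not depend on $\hh$, and it
implies that $\mb S_l\mb x\ne\mb0$ for all $l$.

Since $\widetilde{\mb m}_l=\widehat h_l\mb S_l\mb x$, the stated multiples
solve \eqref{eq:linear}. Conversely, given a solution, put
$u_l=-w_lg_l\widehat h_l$ on $\Omega$ and $u_l=0$ elsewhere. Then
$\A(\mb w\mb z^\tp+\mb u\mb x^\tp)=\mb0$. Injectivity gives
$\mb z=g_l\widehat h_l\mb x$ for all $l\in\Omega$, as required.

Finally, suppose that $\A(\mb a\mb z^\tp)=\widetilde{\mb M}$, that is,
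$a_l\mb S_l\mb z=\widehat h_l\mb S_l\mb x$ for all $l$. On $\Omega$ we have
$a_l\ne0$, and $g_l=1/a_l$ solves \eqref{eq:linear}. Hence $\mb z=\gamma\mb x$
for some $\gamma\ne0$. As no $\mb S_l\mb x$ vanishes, $\gamma\mb a=\hh$.
\end{proof}

\section{Proofs of the results in Section \ref{ssec:nuc}}

\subsection{Tools from probability and approximation theory}\label{ssec:tools}

Greek indices $\alpha,\beta$ range over the pairs $(i,k)$ with $i\le L$ and
$k\le K$, and $\J,\Q$ denote sets of such pairs. Put
$\chi_\J(\mb\Phi)=\prod_{\alpha\in\J}\phi_\alpha$. Every function $f$ of
$\mb\Phi\in\{\pm1\}^{L\times K}$ with values in a finite-dimensional Hilbert
space has a unique expansion $f=\sum_\J f_\J\chi_\J$. Its degree is the largest
$|\J|$ with $f_\J\ne0$. We write
\[
\mn fq:=(\E\nm f^q)^{1/q},\qquad\text{so that}\qquad
\mn f2^2=\sum_\J\nm{f_\J}^2 .
\]
For matrix-valued $f$, the norm in these formulas is the Frobenius norm. The
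discrete derivatives are
$\partial_\alpha f=\sum_{\J\not\ni\alpha}f_{\J\cup\alpha}\chi_\J$ and
$\partial_\J=\prod_{\alpha\in\J}\partial_\alpha$. They commute, and
$\partial_\alpha^2=0$.

\begin{defn}
A \emph{Rademacher series} is a random linear map
$A=\sum_\alpha\phi_\alpha A_\alpha$, where the $A_\alpha$ are fixed linear maps
between two Hilbert spaces. We write $A_{\mb\Psi}$ for its value at
$\mb\Phi=\mb\Psi$. It acts on functions pointwise:
$(Af)(\mb\Psi)=A_{\mb\Psi}f(\mb\Psi)$. Its \emph{creation} and
\emph{annihilation} parts are defined by
\[
(A^+f)_\J=\sum_{\alpha\in\J}A_\alpha f_{\J\setminus\alpha},
\qquad
(A^-f)_\J=\sum_{\alpha\notin\J}A_\alpha f_{\J\cup\alpha}.
\]
\end{defn}

Because $\phi_\alpha^2=1$, we have $Af=A^+f+A^-f$. Furthermore,
$A^-=\sum_\alpha A_\alpha\partial_\alpha$, and the adjoint of $A^-$ for the
inner product $\E\ip fg$ is $(A^*)^+$. The maps $\A$ and $\mb S_l$ are
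Rademacher series.

We use two standard results.

\begin{prop}[A.~A.~Markov's inequality; see {\cite[Section 5.1]{BE}}]
\label{prop:markov}
A real polynomial $p$ of degree at most $m$ satisfies
$|p'(0)|\le2m^2\max_{0\le r\le1}|p(r)|$.
\end{prop}

Composing with a norming functional extends this inequality to polynomials with
coefficients in a normed space.

\begin{prop}[{\cite[Proposition 2.4]{RV}}]\label{prop:norm}
For all $t>0$,
$\PP\{\nm{\mb\Phi}>C(\sqrt L+\sqrt K)+t\}\le2e^{-ct^2}$.
\end{prop}

\subsection{Proof of Theorem \ref{thm:main}}

We give the proof first; the lemmas that it invokes follow it. Let
\[
\T=\{\hh\mb v^\tp+\mb u\mb x^\tp:\ \mb u\in\CC^N,\ \mb v\in\CC^L\}.
\]
The orthogonal projection onto its complement is
$\mathcal P_{\T^\perp}(\mb Z)
=(\mb I-\hh\hh^*)\mb Z(\mb I-\overline{\mb x}\mb x^\tp)$.
Each $\mb W\in\T$ has a unique representation
\begin{equation}\label{eq:split}
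\mb W=\hh\mb v^\tp+\mb u\mb x^\tp\quad\text{with}\quad\mb v\perp\mb x .
\end{equation}
In this representation $\mb u=\mb W\overline{\mb x}$ and
$\nm{\mb W}_F^2=\nm{\mb v}_2^2+\nm{\mb u}_2^2$. We introduce the Rademacher
series
\[
\B:=\A|_\T,\qquad \V\mb v:=\A(\hh\mb v^\tp),\qquad
\R\mb u:=\A(\mb u\mb x^\tp),
\]
defined on $\T$, $\CC^L$, and $\CC^N$, respectively. Thus
$\B^*=\mathcal P_\T\A^*$. We also introduce the random variable
\[
\eta:=\nm{\B^*\B-\Id}.
\]

Put $\eps=10^{-4}$ and assume throughout that $K\ge32\eps^{-4}(\mu+\log L)$.
Let $n$ be the largest even integer not exceeding $\eps^4K/4$, and let $P=n/2$.
Since $\mu\ge1$, we have
\begin{equation}\label{eq:parameters}
n\ \ge\ \eps^4K/8\ \ge\ 4\log(2L),
\qquad
\theta:=\sqrt{\frac{\mu+2n}K}\ \le\ \eps^2 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We will show that, with the required probability, $\eta\le\eps$,
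$\nm\A\lesssim1+\sqrt{L/K}$, and there is a $\mb\Lambda\in\CC^{N\times K}$ for
which $\mb Y=\A^*(\mb\Lambda)$ satisfies
\begin{equation}\label{eq:certificate}
\mathcal P_\T(\mb Y)=\mb X_0,\qquad
\nm{\mb Y-\mb X_0}\le\tfrac14,\qquad
\nm{\mb\Lambda}_F\le2 .
\end{equation}

\emph{The certificate implies the theorem.} Let $\nm{\mb X}_*\le1$, and put
$\mb Z=\mb X-\mb X_0$ and $\mb Z^\perp=\mathcal P_{\T^\perp}(\mb Z)$. Choose
$\mb Q\in\T^\perp$ with $\nm{\mb Q}\le1$ and
$\ip{\mb Q}{\mb Z}=\nm{\mb Z^\perp}_*$. Since $\nm{\mb X_0+\mb Q}\le1$, we have
$\Re\ip{\mb X_0+\mb Q}{\mb X}\le1$. Together with \eqref{eq:certificate}, this
gives
\[
\nm{\mb Z^\perp}_*\le-\Re\ip{\mb X_0}{\mb Z}
=\Re\ip{\mb Y-\mb X_0}{\mb Z^\perp}-\Re\ip{\mb\Lambda}{\A(\mb Z)}
\le\tfrac14\nm{\mb Z^\perp}_*+2\xi .
\]
Both $\nm{\mb Z^\perp}_*$ and $-\Re\ip{\mb X_0}{\mb Z}$ are therefore at most
$3\xi$. It follows that
\[
\nm{\mb Z}_F^2=\nm{\mb X}_F^2-1-2\Re\ip{\mb X_0}{\mb Z}\le6\xi .
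\]
Moreover, $\eta\le\eps$ yields
$\nm{\mathcal P_\T(\mb Z)}_F\le2\nm{\A(\mb Z-\mb Z^\perp)}_F
\le2\xi+6\nm\A\xi$, so $\nm{\mb Z}_F\le(5+6\nm\A)\xi$. This proves
\eqref{eq:stable}, and the case $\xi=0$ is exact recovery.

\emph{The iteration.} We define functions $\mb W_t$ and $\mb\Lambda_t$ on the
whole cube $\{\pm1\}^{L\times K}$, with values in $\T$ and $\CC^{N\times K}$.
Let $\mb W_0$ be the constant function $\mb X_0$. Given $\mb W_t$, write
$\mb W_t=\hh\mb v_t^\tp+\mb u_t\mb x^\tp$ as in \eqref{eq:split}, and set
\begin{equation}\label{eq:iteration}
\mb\Lambda_t:=\V^+\mb v_t+\R\mb u_t=\B\mb W_t-\V^-\mb v_t,
\qquad
\mb W_{t+1}:=\mb W_t-\B^*\mb\Lambda_t .
\end{equation}
Without the term $\V^-\mb v_t$, this would be the Neumann series for the least
squares certificate. The degrees of $\mb W_t$ and $\mb\Lambda_t$ are at most
$2t$ and $2t+1$. Also, $\mb v_0=\mb0$, $\mb u_0=\hh$, and
$\mb\Lambda_0=\A(\mb X_0)$. Row $l$ of $\mb\Lambda_t$ is
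\begin{equation}\label{eq:row}
\mb\lambda_{t,l}=\widehat h_l\,\mb S_l^+\mb v_t+u_{t,l}\,\mb S_l\mb x .
\end{equation}
Since $\mathcal P_\T(\mb Z)\overline{\mb x}=\mb Z\overline{\mb x}$ for every
$\mb Z$, entry $l$ of $(\B^*\mb\Lambda_t)\overline{\mb x}$ equals
$\ip{\mb S_l\mb x}{\mb\lambda_{t,l}}$. Hence
\begin{equation}\label{eq:urec}
u_{t+1,l}=\bigl(1-\nm{\mb S_l\mb x}_2^2\bigr)u_{t,l}
-\widehat h_l\ip{\mb S_l\mb x}{\mb S_l^+\mb v_t}.
\end{equation}

\emph{The good event.} Lemma \ref{lem:isometry} gives $\mn\eta n\le8\eps^2$,
and so
\begin{equation}\label{eq:etatail}
\PP\{\eta>\eps\}\le(8\eps)^n\le e^{-n}.
\end{equation}
Let $1\le t<P$. By Lemma \ref{lem:decay}, the bound
$\nm{\mb v_t}_2\le(2\eta+5\eps)^t$ holds at every point of the cube. At step
$t$ we use the moment of order $n/t$, for which this gives
\[
\mn{\mb v_t}{n/t}\le\mn{2\eta+5\eps}n^{\,t}\le(6\eps)^t .
\]
Lemma \ref{lem:decouple} and the inequality $2\sqrt2(2t+1)^2\le26^t$ now yield
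$\mn{\mb S_l^+\mb v_t}{n/t}\le(156\eps)^t$. Therefore
\[
\PP\bigl\{\nm{\mb S_l^+\mb v_t}_2>20^{-t}\bigr\}\le(3120\eps)^n\le e^{-n}.
\]
By Proposition \ref{prop:norm}, we also have
$\nm\A\le\nm{\mb\Phi}/\sqrt K\lesssim1+\sqrt{L/K}$, except with probability
$e^{-K}\le e^{-n}$. Consequently, this bound on $\nm\A$ and the bounds
\begin{equation}\label{eq:good}
\eta\le\eps,\qquad
\nm{\mb S_l^+\mb v_t}_2\le20^{-t}\quad(l\le N,\ 1\le t<P)
\end{equation}
all hold, except with probability
\[
\bigl(2+N(P-1)\bigr)e^{-n}\le Lne^{-n}\le e^{-n/2}\le e^{-\eps^4K/16}.
\]
Here we used $2L\le e^{n/4}$ and $n/2\le e^{n/4}$. From now on, all functions
are evaluated at a point of this event.

\emph{The certificate.} Put
\[
\mb\Lambda:=\mb\Lambda_0+\mb\Gamma+\mb\Delta,\qquad
\mb\Gamma:=\sum_{t=1}^{P-1}\mb\Lambda_t,\qquad
\mb\Delta:=\B(\B^*\B)^{-1}\mb W_P .
\]
By telescoping, $\B^*\mb\Lambda=\mb X_0$. This is the first condition in
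\eqref{eq:certificate}.

Next we bound the rows of $\mb\Gamma$. Since $\mb e_l\mb x^\tp\in\T$, we have
$|\nm{\mb S_l\mb x}_2^2-1|\le\eps$. Let
$\sigma_l=\sum_{t=1}^{P-1}|u_{t,l}|$. Summing absolute values in
\eqref{eq:urec} and using \eqref{eq:good}, we obtain
\[
\sigma_l\le\eps\bigl(|\widehat h_l|+\sigma_l\bigr)
+\frac{\sqrt{1+\eps}}{19}|\widehat h_l| ,
\]
so that $\sigma_l\le|\widehat h_l|/18$. By \eqref{eq:row}, row $l$ of
$\mb\Gamma$ has norm at most
\[
\Bigl(\frac1{19}+\frac{\sqrt{1+\eps}}{18}\Bigr)|\widehat h_l|
\le\frac{|\widehat h_l|}9 .
\]
Thus $\nm{\mb\Gamma}_F\le1/9$, and Lemma \ref{lem:spectral} gives
$\nm{\A^*(\mb\Gamma)}\le1/8$ and $\nm{\A^*(\mb\Lambda_0)-\mb X_0}\le\eps$.

Finally, Lemma \ref{lem:decay} gives
$\nm{\mb\Delta}_F\le2(7\eps)^{n/2}\le2\cdot32^{-n}$. Since
$\nm\A\le\nm{\mb\Phi}_F/\sqrt K=\sqrt L\le2^n$ and $n\ge2$, both
$\nm{\mb\Delta}_F$ and $\nm{\A^*(\mb\Delta)}$ are at most $1/16$. Altogether,
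\[
\nm{\mb Y-\mb X_0}\le\eps+\tfrac18+\tfrac1{16}\le\tfrac14,
\qquad
\nm{\mb\Lambda}_F\le\sqrt{1+\eps}+\tfrac19+\tfrac1{16}\le2 .
\]
This establishes \eqref{eq:certificate}.
\end{proof}

\subsubsection{Near isometry of $\A$ on $\T$}

\begin{lem}\label{lem:isometry}
We have $\mn\eta n\le8\eps^2$.
\end{lem}

\begin{proof}
Let $\mathcal H=\B^*\B-\Id$, a self-adjoint random operator on $\T$ whose
entries have degree at most two. Let $f$ be a $\T$-valued function of degree at
most $n$ with $\mn f2=1$. By Lemma \ref{lem:parts} in Section \ref{ssec:supp}
and the bound $n/K\le\theta^2/2$,
\[
|\E\ip f{\mathcal Hf}|=\bigl|\mn{\B^+f+\B^-f}2^2-1\bigr|
\le\frac{\theta^2}2+2\theta\sqrt{1+\frac{\theta^2}2}+\theta^2\le4\theta .
\]
Thus multiplication by $\mathcal H$, compressed to the functions of degree at
most $n$, has norm at most $4\theta$. If $e\in\T$ is a fixed unit vector, then
$e,\mathcal He,\dots,\mathcal H^{n/2}e$ all have degree at most $n$. Hence
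$\mn{\mathcal H^{n/2}e}2\le(4\theta)^{n/2}$. Summing the squares over an
orthonormal basis of $\T$, whose dimension is $L+N-1$, we get
\[
\E\eta^n\le\E\operatorname{tr}\mathcal H^n\le2L(4\theta)^n .
\]
The claim follows because $(2L)^{1/n}\le2$ by \eqref{eq:parameters}.
\end{proof}

\subsubsection{Pointwise decay of the residuals $\mb W_t$}

The value of $\V^-\mb v_t$ at a point depends on the values of $\mb v_t$ at
neighboring points. Nevertheless, the size of $\mb W_t$ at a point is
controlled by the value of $\eta$ at that point alone.

\begin{lem}\label{lem:decay}
For every $\mb\Psi\in\{\pm1\}^{L\times K}$ and $0\le t\le P$,
\[
\nm{\mb W_t(\mb\Psi)}_F\le\bigl(2\eta(\mb\Psi)+5\eps\bigr)^t .
\]
\end{lem}

\begin{proof}
Fix $\mb\Psi$. For any function $f$, let $\tau f$ be the function whose
coefficients are the weighted derivatives of $f$ at $\mb\Psi$:
\[
(\tau f)_\J:=\eps^{|\J|}(\partial_\J f)(\mb\Psi).
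\]
The map $\tau$ is linear, fixes constants, does not increase the degree, and
commutes with fixed linear maps. The coefficient of the empty set shows that
$\nm{f(\mb\Psi)}\le\mn{\tau f}2$. It is therefore enough to prove that, for
$t<P$,
\begin{equation}\label{eq:contraction}
\mn{\tau\mb W_{t+1}}2\le\bigl(2\eta(\mb\Psi)+5\eps\bigr)\mn{\tau\mb W_t}2 .
\end{equation}

We first compute how $\tau$ interacts with a Rademacher series $A$. Write
$f=f_0+\chi_\alpha f_1$, where $f_0$ and $f_1=\partial_\alpha f$ do not depend
on $\phi_\alpha$. Then
$\partial_\alpha(\chi_\alpha f)=f_0=f-\chi_\alpha\partial_\alpha f$. Hence
\[
\partial_\J(\chi_\alpha f)=
\begin{cases}
\chi_\alpha\partial_\J f,&\alpha\notin\J,\\
-\chi_\alpha\partial_\J f+\partial_{\J\setminus\alpha}f,&\alpha\in\J .
\end{cases}
\]
Let $\mb\Psi^\J$ be $\mb\Psi$ with the signs in $\J$ reversed. Applying
$A_\alpha$, summing over $\alpha$, and evaluating at $\mb\Psi$ gives the first
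of the identities
\begin{equation}\label{eq:tau}
\bigl(\tau(Af)\bigr)_\J=A_{\mb\Psi^\J}(\tau f)_\J+\eps\,(A^+\tau f)_\J,
\qquad
\tau(A^-f)=\eps^{-1}A^-\tau f .
\end{equation}
The second follows from $A^-=\sum_\alpha A_\alpha\partial_\alpha$.

Reversing a few signs changes $\B$ very little. Indeed, for $|\J|\le n$,
\[
\nm{\B_{\mb\Psi^\J}-\B_{\mb\Psi}}
\le K^{-1/2}\nm{\mb\Psi^\J-\mb\Psi}_F\le2\sqrt{n/K}\le2\eps^2,
\]
and the same bound holds for the adjoints. We combine this with \eqref{eq:tau}
and Lemma \ref{lem:parts}. For functions $f,g,\mb v$ of degree at most $n-1$,
with values in $\T$, $\CC^{N\times K}$, and $\CC^L$, we find that
\begin{align*}
\mn{\tau(\B f)-\B_{\mb\Psi}\tau f}2
&\le\bigl(2\eps^2+\eps\sqrt{1+n/K}\bigr)\mn{\tau f}2\le2\eps\mn{\tau f}2,\\
\mn{\tau(\B^*g)-\B_{\mb\Psi}^*\tau g}2
&\le(2\eps^2+\eps\theta)\mn{\tau g}2\le\eps\mn{\tau g}2,\\
\mn{\tau(\V^-\mb v)}2
&\le\eps^{-1}\theta\mn{\tau\mb v}2\le\eps\mn{\tau\mb v}2 .
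\end{align*}
These bounds apply to $\mb W_t$, $\mb\Lambda_t$, and $\mb v_t$, because
$2t+1\le n-1$.

Let $w=\mn{\tau\mb W_t}2$ and $b=\nm{\B_{\mb\Psi}}\le1+\eta(\mb\Psi)$. The map
$\mb W\mapsto\mb v$ in \eqref{eq:split} is a fixed linear contraction, so
$\mn{\tau\mb v_t}2\le w$. The first and third bounds then give
\[
\mn{\tau\mb\Lambda_t-\B_{\mb\Psi}\tau\mb W_t}2\le3\eps w,
\qquad
\mn{\tau\mb\Lambda_t}2\le(b+3\eps)w .
\]
By \eqref{eq:iteration},
\[
\tau\mb W_{t+1}=(\Id-\B_{\mb\Psi}^*\B_{\mb\Psi})\tau\mb W_t
-\B_{\mb\Psi}^*\bigl(\tau\mb\Lambda_t-\B_{\mb\Psi}\tau\mb W_t\bigr)
-\bigl(\tau(\B^*\mb\Lambda_t)-\B_{\mb\Psi}^*\tau\mb\Lambda_t\bigr).
\]
Using the second bound for the last term, we conclude that
\[
\mn{\tau\mb W_{t+1}}2
\le\bigl(\eta(\mb\Psi)+3\eps b+\eps(b+3\eps)\bigr)w
\le\bigl(2\eta(\mb\Psi)+5\eps\bigr)w ,
\]
which is \eqref{eq:contraction}.
\end{proof}

\subsubsection{Decoupling the rows of $\mb\Lambda_t$}

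If $\mb v$ depends on the masks, then $\nm{\mb S_l\mb v}_2$ can be as large as
$\sqrt{L/K}\,\nm{\mb v}_2$. For the creation part, the loss depends only on the
degree of $\mb v$.

\begin{lem}\label{lem:decouple}
If $\mb v$ is a $\CC^L$-valued function of degree at most $d$, and
$1\le q\le n$, then for every $l$,
\[
\mn{\mb S_l^+\mb v}q\le2\sqrt2\,(d+1)^2\mn{\mb v}q .
\]
\end{lem}

\begin{proof}
Write $\mb S_l=\sum_\alpha\phi_\alpha A_\alpha$. For a set $\Q$, let $\E_\Q$
denote averaging over the signs in $\Q$, and define
\[
g^\Q:=\Bigl(\sum_{\alpha\in\Q}\phi_\alpha A_\alpha\Bigr)\E_\Q\mb v
=\sum_{\alpha\in\Q}\ \sum_{\J\cap\Q=\emptyset}
A_\alpha\mb v_\J\,\chi_{\J\cup\alpha}.
\]
For a fixed vector $\mb z$, Jensen's inequality and Lemma \ref{lem:moment} give
\[
\Bigl\|\sum_{\alpha\in\Q}\phi_\alpha A_\alpha\mb z\Bigr\|_{[q]}
\le\mn{\mb S_l\mb z}q\le\sqrt2\,\nm{\mb z}_2 .
\]
The vector $\E_\Q\mb v$ depends only on the signs outside $\Q$. Conditioning on
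these signs, we get
$\mn{g^\Q}q\le\sqrt2\,\mn{\E_\Q\mb v}q\le\sqrt2\,\mn{\mb v}q$.

Now let $\Q$ contain each index independently with probability $r\in[0,1]$.
The average of $g^\Q$ over the choice of $\Q$ is
\[
G(r)=\sum_\J\sum_{\alpha\notin\J}
r(1-r)^{|\J|}A_\alpha\mb v_\J\,\chi_{\J\cup\alpha}.
\]
By convexity, $\mn{G(r)}q\le\sqrt2\,\mn{\mb v}q$ on $[0,1]$. Moreover, $G$ is a
polynomial in $r$ of degree at most $d+1$, and $G'(0)=\mb S_l^+\mb v$.
Proposition \ref{prop:markov} completes the proof.
\end{proof}

\subsubsection{Spectral norms of the parts of the certificate}

\begin{lem}\label{lem:spectral}
The following hold for every realization of the masks.

\emph{(i)} $\nm{\A^*\A(\mb X_0)-\mb X_0}\le\eta$.

\emph{(ii)} If the rows of $\mb\Gamma\in\CC^{N\times K}$ satisfy
$\nm{\mb\gamma_l}_2\le\rho|\widehat h_l|$ for all $l$, then
$\nm{\A^*(\mb\Gamma)}\le\rho\sqrt{1+\eta}$.
\end{lem}

\begin{proof}
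Let $\mb a\in\CC^N$ and $\mb b\in\CC^L$ be unit vectors. Choose $\mb a'$ with
$|a_l'|=|a_l|$ and $\overline{\widehat h_l}\,a_l'=\overline{a_l}\,\widehat h_l$
for all $l$. Then
\[
\ip{\mb a\mb b^\tp}{(\A^*\A-\Id)(\mb X_0)}
=\sum_l\overline{a_l}\,\widehat h_l\ip{\mb b}{(\mb S_l^*\mb S_l-\mb I)\mb x}
=\ip{\hh\mb b^\tp}{(\A^*\A-\Id)(\mb a'\mb x^\tp)} .
\]
Both $\hh\mb b^\tp$ and $\mb a'\mb x^\tp$ are unit vectors of $\T$, which
proves (i). For (ii), the Cauchy--Schwarz inequality gives
\[
|\ip{\mb a\mb b^\tp}{\A^*(\mb\Gamma)}|
\le\rho\sum_l|a_l|\,|\widehat h_l|\,\nm{\mb S_l\mb b}_2
\le\rho\,\nm{\A(\hh\mb b^\tp)}_F\le\rho\sqrt{1+\eta}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}

\begin{proof}
Suppose that $\mb X_0$ minimizes \eqref{eq:nuc}. The nuclear norm is finite and
convex, and the constraint is affine. Hence some subgradient at $\mb X_0$ has
the form $\mb Y=\A^*(\mb\Lambda)$. Such a subgradient obeys $\nm{\mb Y}\le1$
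and $\Re(\hh^*\mb Y\overline{\mb x})=1$, and therefore
$\mb Y\overline{\mb x}=\hh$.

Fix $l$ with $|\widehat h_l|^2=\mu/L$. Row $l$ of $\mb Y$ is
$\mb y_l=K^{-1/2}\mb D_l^*\mb\Phi\mb\lambda_l$, where $\mb\lambda_l$ is row $l$
of $\mb\Lambda$. Thus $\mb D_l\mb y_l$ lies in the range of $\mb\Phi$ and has
norm at most one. If $\mb\Pi$ is the orthogonal projection onto this range,
then
\[
\mu/L=|\ip{\mb D_l\mb x}{\mb D_l\mb y_l}|^2\le\nm{\mb\Pi\mb D_l\mb x}_2^2 .
\]
The law of $\mb\Phi$ is invariant under signed permutations of its rows, so
$\E\mb\Pi$ is a multiple of the identity. Its trace is at most $K$, whence
$\E\nm{\mb\Pi\mb D_l\mb x}_2^2\le K/L$. The displayed inequality therefore
holds with probability at most $K/\mu$.
\end{proof}

\subsection{Supplementary lemmas}\label{ssec:supp}

The constant $\kappa$ in the next lemma plays the role of the square of the
parameter $\kappa(X)$ of \cite{BKNPW}.

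\begin{lem}\label{lem:creation}
Let $A$ be a Rademacher series such that, for all families of vectors
$(z_\alpha)$,
\begin{equation}\label{eq:exchange}
\sum_{\alpha,\beta}|\ip{A_\alpha z_\beta}{A_\beta z_\alpha}|
\le\kappa\sum_\alpha\nm{z_\alpha}^2 .
\end{equation}
Then every $f$ of degree at most $d$ satisfies
\[
\Bigl|\mn{A^+f}2^2-\sum_\J\sum_\alpha\nm{A_\alpha f_\J}^2\Bigr|
\le\kappa d\,\mn f2^2 .
\]
\end{lem}

\begin{proof}
We have $\mn{A^+f}2^2=\sum_\J\sum_{\alpha,\beta\in\J}
\ip{A_\alpha f_{\J\setminus\alpha}}{A_\beta f_{\J\setminus\beta}}$.
The terms with $\alpha=\beta$ add up to
\[
\sum_\J\sum_{\alpha\notin\J}\nm{A_\alpha f_\J}^2
=\sum_\J\sum_\alpha\nm{A_\alpha f_\J}^2
-\sum_\Q\sum_{\alpha\notin\Q}\nm{A_\alpha f_{\Q\cup\alpha}}^2 .
\]
In the other terms we substitute $\Q=\J\setminus\{\alpha,\beta\}$. The quantity
to be bounded is then at most
\[
\sum_\Q\sum_{\alpha,\beta\notin\Q}
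|\ip{A_\alpha f_{\Q\cup\beta}}{A_\beta f_{\Q\cup\alpha}}|
\le\kappa\sum_\Q\sum_{\alpha\notin\Q}\nm{f_{\Q\cup\alpha}}^2
=\kappa\sum_\J|\J|\,\nm{f_\J}^2\le\kappa d\,\mn f2^2.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:parts}
Let $f$ and $\mb v$ be functions of degree at most $n$ with values in $\T$ and
$\CC^L$. Let $g$ have degree at most $n-1$ and values in $\CC^{N\times K}$.
Then
\begin{gather*}
\bigl|\mn{\B^+f}2^2-\mn f2^2\bigr|\le\frac nK\mn f2^2,\\
\mn{\V^-\mb v}2\le\theta\mn{\mb v}2,\qquad
\mn{\B^-f}2\le\theta\mn f2,\qquad
\mn{(\B^*)^+g}2\le\theta\mn g2 .
\end{gather*}
\end{lem}

\begin{proof}
The coefficients of $\A$ are
$\A_{ik}(\mb Z)=K^{-1/2}(\mb U\mb e_i\odot\mb Z\mb e_i)\mb e_k^\tp$. They
satisfy $\sum_{i,k}\nm{\A_{ik}(\mb Z)}_F^2=\nm{\mb Z}_F^2$. Coefficients with
different $k$ have orthogonal ranges. Hence, for matrices $\mb Z_{ik}$, the
left side of \eqref{eq:exchange} is at most
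\[
\frac1K\sum_{k,i,j}\nm{\mb Z_{jk}\mb e_i}_2\nm{\mb Z_{ik}\mb e_j}_2
\le\frac1K\sum_{i,k}\nm{\mb Z_{ik}}_F^2 .
\]
Lemma \ref{lem:creation} with $\kappa=1/K$ gives the first claim.

Next, let $\mb c_i=\hh\odot\mb U\mb e_i$. These are unit vectors, and
$\sum_i\mb c_i\mb c_i^*=\mb D_{\hh}\mb U\mb U^*\mb D_{\hh}^*\preceq\mu\mb I$.
The coefficients of $\V^*$ are
$\V_{ik}^*(\mb Z)=K^{-1/2}(\mb c_i^*\mb Z\mb e_k)\mb e_i$, so
\[
\sum_{i,k}\nm{\V_{ik}^*(\mb Z)}_2^2\le\frac\mu K\nm{\mb Z}_F^2 .
\]
Here, coefficients with different $i$ have orthogonal ranges. The left side of
\eqref{eq:exchange} is thus at most
\[
\frac1K\sum_{i,k,m}\nm{\mb Z_{im}\mb e_k}_2\nm{\mb Z_{ik}\mb e_m}_2
\le\frac1K\sum_{i,k}\nm{\mb Z_{ik}}_F^2 .
\]
By Lemma \ref{lem:creation}, the operator $(\V^*)^+$ has norm at most
$\sqrt{(\mu+n)/K}$ on functions of degree at most $n$. Since
$\mn{\V^-\mb v}2^2=\E\ip{\mb v}{(\V^*)^+\V^-\mb v}$, it follows that
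\[
\mn{\V^-\mb v}2\le\sqrt{(\mu+n)/K}\,\mn{\mb v}2\le\theta\mn{\mb v}2 .
\]

For a $\CC^N$-valued function $\mb u$ of degree at most $n$, column $k$ of
$\R^-\mb u$ is $K^{-1/2}\sum_ix_i\,\mb U\mb e_i\odot\partial_{ik}\mb u$. The
Cauchy--Schwarz inequality and $\nm{\mb x}_2=1$ give
\[
\mn{\R^-\mb u}2^2\le\frac1K\sum_{i,k}\mn{\partial_{ik}\mb u}2^2
\le\frac nK\mn{\mb u}2^2 .
\]
Now split $f=\hh\mb v^\tp+\mb u\mb x^\tp$ as in \eqref{eq:split}. Then
$\B^-f=\V^-\mb v+\R^-\mb u$, so
\[
\mn{\B^-f}2\le\sqrt{\frac{\mu+n}K}\,\mn{\mb v}2+\sqrt{\frac nK}\,\mn{\mb u}2
\le\theta\mn f2 .
\]
Finally, $f=(\B^*)^+g$ has degree at most $n$, and
$\mn f2^2=\E\ip g{\B^-f}\le\theta\mn g2\mn f2$.
\end{proof}

\begin{lem}\label{lem:moment}
For every fixed $\mb z\in\CC^L$ and $1\le q\le n$, we have
$\mn{\mb S_l\mb z}q\le\sqrt2\,\nm{\mb z}_2$.
\end{lem}

\begin{proof}
It suffices to consider $q=n$ and $\nm{\mb z}_2=1$. Then
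$K\nm{\mb S_l\mb z}_2^2=\sum_k|\zeta_k|^2$, where the variables
$\zeta_k=\sum_i\phi_{ik}U_{li}z_i$ are independent. The even moments of a real
Rademacher sum are at most those of a Gaussian variable with the same variance.
Apply this to $\Re\zeta_k$ and $\Im\zeta_k$, and use the triangle inequality
for $\mn\cdot j$ on $(\Re\zeta_k)^2+(\Im\zeta_k)^2$. This gives
$\E|\zeta_k|^{2j}\le\E g_k^{2j}$ for all integers $j\ge1$, where the $g_k$ are
independent standard normal variables. Expanding the power and comparing term by
term, we obtain
\[
\E\Bigl(\sum_k|\zeta_k|^2\Bigr)^{n/2}\le\E\Bigl(\sum_kg_k^2\Bigr)^{n/2}
=\prod_{j=0}^{n/2-1}(K+2j)\le(2K)^{n/2},
\]
because $n\le K$.
\end{proof}

\end{document}
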